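# The Number of Cuts Needed by Partition and Convexification in Monotone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch-and-bound method of Sun and Li covers the boundary of the feasible region by boxes, convexifies each subproblem by a coordinatewise change of variables, and bounds it by cutting planes. We determine how far this scheme can be improved in fixed dimension $n\ge3$. We allow arbitrary boxes, arbitrary valid cuts, and any $C^2$ coordinatewise transformation that makes the objective and the constraints quasiconvex on the whole box. For $C^3$ data with positive partial derivatives and pairwise nonparallel active constraint gradients, $\epsilon$-optimality has a certificate with $O(\epsilon^{-(3n-5)/6})$ boxes and cuts. This exponent is $1/3$ below the classical exponent $(n-1)/2$ of polyhedral approximation. An explicit problem, with one constraint and with data that are quotients of quadratics, shows that it cannot be lowered. On the same problem the best exponent is $(n-1)/2$ if the transformed functions must be convex, as in the original method, or if the domain is not partitioned.

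**Key words:** monotone optimization, branch-and-bound method, partition, convexification, outer approximation, lower bound

## 1. Introduction

We study the problem

$$(P)\qquad \max\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,m,\qquad x\in X=[l,u]\subset\mathbb R^n .$$

Throughout, $n\ge3$ is fixed, and $f$ and the $g_i$ are $C^3$ near $X$ with positive partial derivatives. We assume that $l$ is strictly feasible and $u$ is infeasible. Let $S$ be the feasible set. The optimal value $f^*$ is attained on $\Gamma=\{x\in X\mid \max_i g_i(x)=0\}$.

The polyblock method [13, 16] approximates $S$ by unions of boxes. Rashwan [12] recently gave an explicit iteration bound for a relaxed version of it. The convexification method [9, 15] substitutes $x_j=t_j(y_j)$ so that all the functions become convex, and then applies polyhedral outer approximation [8].

Sun and Li [14] combined convexification with a partition of $X$. They argued that small boxes permit milder transformations and smaller polyhedra. They proved finite termination and reported experiments, but gave no estimate of the work.

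The natural benchmark is due to Dudley [5] and to Bronshtein and Ivanov [3]. A convex body can be approximated within $\epsilon$ by $O(\epsilon^{-(n-1)/2})$ halfspaces, and this order is necessary for a ball. In the Sun–Li scheme, however, the coordinates may be chosen anew on each box, so the curvature is partly under our control.

In this paper we measure exactly what that freedom is worth. We count boxes and cuts, with the transformations required to make the data quasiconvex on each box. The worst-case exponent of $1/\epsilon$ turns out to be
$$\frac{n-1}{2}-\frac13=\frac{3n-5}{6},$$
provided that constraints active at the same feasible point have nonparallel gradients.

For the upper bound, we show that two principal curvatures can always be removed at a given point. On boxes of side $\epsilon^{1/3}$, cuts then have to be spaced finely in only $n-3$ directions. For the lower bound, we give one analytic problem on which no choice of boxes, transformations and cuts does better. No bound on the derivatives of the transformations or on the shapes of the boxes is assumed. To our knowledge, neither bound was known.

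Several ingredients have precedents. Diagonal shifts of a Hessian underlie the $\alpha$BB method [1], and shifts on a subspace are used in [10]. Lemma 1 is an instance of the coalescence of extreme eigenvalues studied by Friedland and Loewy [6] and Pataki [11]. Lemma 4 uses the classical comparison of quasi-arithmetic means [7]. The exchange of coordinates in Lemma 7 is the device behind cyclic monotonicity in optimal transport.

Section 2 defines certificates and proves two lemmas. Section 3 constructs small certificates. Section 4 presents the example and the lower bounds, and Section 5 discusses their scope.

## 2. Preliminary Results

We write $A[v]=v^TAv$, $\mathbf 1=(1,\dots,1)^T$, and $|v|$ for the Euclidean norm. The letters $c,C$ denote positive constants whose values may change from line to line. The tolerance $\epsilon>0$ is always sufficiently small.

### 2.1. CERTIFICATES

A *transformation* of a box $B$ is a map $t(y)=(t_1(y_1),\dots,t_n(y_n))$ from a box $Y$ onto $B$, where each $t_j$ is $C^2$ and $t_j'>0$. Decreasing components reduce to this case by reflection.

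**DEFINITION 1.** An *$\epsilon$-certificate* is a finite family of boxes $B=[\alpha,\beta]\subseteq X$, $\alpha<\beta$, that covers $\Gamma$. Each box either satisfies $f(\beta)\le f^*+\epsilon$, or carries a transformation $t:Y\to B$ and finitely many linear inequalities in $y$, called *cuts*, such that:

1. $f\circ t$ is quasiconvex on $Y$, and so is $g_i\circ t$ whenever $g_i(\beta)>0$;
2. every cut holds on $t^{-1}(S\cap B)$;
3. $f\circ t\le f^*+\epsilon$ at every point of $Y$ that satisfies the cuts.

The *size* of the certificate is the number of boxes plus the number of cuts.

Quasiconvexity is what outer approximation uses. It makes the feasible set convex, and it places a maximum of the objective over a polytope at a vertex.

The sets discarded by the partition formula of [14] contain no point of $\Gamma$. So a run of that algorithm which uses the full formula and $C^2$ transformations, and stops by its $\epsilon$-test, produces an $\epsilon$-certificate. In such a certificate the transformed functions are convex.

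### 2.2. SECOND-ORDER CONDITIONS

For a transformation $t$, put
$$a_j(x_j)=\frac{t_j''(y_j)}{t_j'(y_j)^2},\quad x_j=t_j(y_j),\qquad a(x)=(a_1(x_1),\dots,a_n(x_n)).$$
The convexification condition in [14, Theorem 1] is a common lower bound on the $a_j$. Any constant vector $a$ is realized, around a given point $z$, by
$$t_j(y_j)=z_j-a_j^{-1}\ln(1-a_jy_j),\tag{1}$$
which is read as $z_j+y_j$ when $a_j=0$.

An *arc* is the image under $t$ of a line segment. Each coordinate is monotone along an arc, and $\ddot x_j=a_j\dot x_j^2$. Hence, for any $C^2$ function $H$,
$$\frac{d^2}{ds^2}H(x(s))=\nabla^2H[\dot x]+\sum_j(\partial_jH)\,a_j\dot x_j^2.\tag{2}$$

Let $N$ be a positive vector and $A$ a symmetric matrix. We call $a$ *admissible* for $(N,A)$ if
$$A[v]+\sum_jN_ja_jv_j^2\ge0\qquad\text{for all }v\perp N.\tag{3}$$
It is *strictly admissible* if the inequality is strict for $v\ne0$. Increasing $a$ preserves both properties.

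For $H$ with positive partial derivatives, (2) gives the usual tests for quasiconvexity (see [2]):

- If $a(x)$ is strictly admissible for $(\nabla H(x),\nabla^2H(x))$ at every $x\in B$, then $H\circ t$ is quasiconvex.
- If $x$ is interior to $B$ and $\{y\in Y\mid H(t(y))\le H(x)\}$ is convex, then $a(x)$ is admissible for that pair.

**LEMMA 1.** *For every $(N,A)$ there is an admissible $a$ for which the form in (3) has a kernel of dimension at least two in $N^\perp$. Moreover $|a|\le C\|A\|$, where $C$ depends only on $n$ and on positive lower and upper bounds for the $N_j$.*

*Proof.* Rescaling $v_j$ and $a_j$, we may assume $N=\mathbf 1$. Let $q_a$ be the form in (3). We minimize
$$\chi(a)=2a_1+a_2+\dots+a_n=\sum_{i<j}\pi_{ij}(a_i+a_j)$$
over the admissible $a$. Here $\pi_{1j}=2/(n-1)$, and $\pi_{ij}=(n-3)/((n-1)(n-2))$ for $2\le i<j$.

We have $q_a(e_i-e_j)=a_i+a_j+O(\|A\|)$, and $\|A\|\mathbf 1$ is admissible. If $a$ is admissible and $\chi(a)\le\chi(\|A\|\mathbf 1)$, it follows that $0\le q_a(e_1-e_j)\le C\|A\|$ for all $j$. Since $q_a$ is positive semidefinite, it has norm at most $C\|A\|$ on $\mathbf 1^\perp$. So all sums $a_i+a_j$ with $i\ne j$ are $O(\|A\|)$, and $|a|\le C\|A\|$ because $n\ge3$. Thus a minimizer $a$ exists and obeys the bound.

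At a minimizer, $q_a$ is singular. Suppose that its kernel is spanned by one vector $v$. The vector $(v_1^2,\dots,v_n^2)$ is not proportional to $(2,1,\dots,1)$, since otherwise $\sum_jv_j=0$ would make $\sqrt2$ an integer. Hence there is $d$ with $\chi(d)<0<\sum_jd_jv_j^2$. For small $s>0$ the form $q_{a+sd}$ is positive definite on $\mathbf 1^\perp$, which contradicts minimality. ∎

**LEMMA 2.** *Let $Y\subseteq\hat Y$ be boxes, and let $H$ be $C^2$ and quasiconvex on $\hat Y$, with partial derivatives in $[c_0,C_0]$, $c_0>0$. Let $H_0\in H(Y)$ and $\gamma>0$, and suppose that $Y-\theta\mathbf 1\subseteq\hat Y$ for $0\le\theta\le\gamma/(nc_0)$. Split $\Sigma=\{y\in\hat Y\mid H(y)=H_0\}$ into parts so that*
$$|\nabla^2H(y)[v]|\le c_0\gamma/C_0\qquad(y\in\hat Y)\tag{4}$$
*whenever $v$ is a difference of two points of one part. Then one linear inequality per part, valid on $\{H\le H_0\}$, suffices to force $H<H_0+\gamma$ on $Y$.*

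*Proof.* Choose a point $y^0$ in each part and impose $\nabla H(y^0)^T(y-y^0)\le0$. This is valid by quasiconvexity.

The points of $Y$ satisfying these inequalities form a convex set on which $H$ takes the value $H_0$. If the conclusion fails, the set therefore contains a point $y$ with $H(y)=H_0+\gamma$. Then $\hat y=y-\theta\mathbf 1\in\Sigma$ for some $\theta\ge\gamma/(nC_0)$.

Let $y^0$ be the point chosen in the part containing $\hat y$. Since $H(\hat y)=H(y^0)$, Taylor's formula and (4) give $|\nabla H(y^0)^T(\hat y-y^0)|\le c_0\gamma/(2C_0)$. Hence
$$\nabla H(y^0)^T(y-y^0)\ge nc_0\theta-c_0\gamma/(2C_0)>0,$$
a contradiction. ∎

## 3. The Construction

Constants in this section depend on the problem but not on $\epsilon$.

**THEOREM 1.**

(i) *Problem $(P)$ has an $\epsilon$-certificate of size $O(\epsilon^{-(n-1)/2})$ with a single box and convex transformed functions.*

(ii) *Suppose that no two constraints $g_i$ active at the same feasible point have parallel gradients there, as is automatic when $m=1$. Then $(P)$ has an $\epsilon$-certificate of size $O(\epsilon^{-(3n-5)/6})$.*

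*Proof.* (i) This is the classical bound, applied after convexification. By (2), the transformation (1) with all $a_j$ equal to a large constant $\bar a$ makes $f$ and every $g_i$ convex on a slightly larger box than $X$. Apply Lemma 2 with $H=f\circ t$, $H_0=f^*$ and $\gamma=\epsilon$. The set $\Sigma$ is a Lipschitz graph, so a grid of side $c\sqrt\epsilon$ splits it into $O(\epsilon^{-(n-1)/2})$ parts that satisfy (4).

(ii) *Step 1 (Partition).* Put $h=\epsilon^{1/3}$. Divide $X$ into boxes with sides in $[h/2,h]$, and keep the $O(h^{1-n})$ boxes that meet $\Gamma$. For such a box $Q$, let $z$ maximize $f$ on $S\cap Q$. By monotonicity, $z\in\Gamma$. Put
$$\hat Q=z+[-2h,2h]^n,\qquad\gamma=\min\{h^2,\ f^*+\epsilon-f(z)\},\qquad\kappa=\gamma/h^2 .$$
Then $\epsilon\le\gamma\le h^2$ and $h\le\kappa\le1$. On each box we shall use a transformation (1), and Lemma 2 with
$$H=f\circ t,\qquad H_0=f(z),\qquad Y=t^{-1}(Q),\qquad \hat Y=t^{-1}(\hat Q).$$
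The resulting cuts satisfy conditions 2 and 3 of Definition 1.

Call $Q$ *regular* if $\hat Q\subseteq X$ and all constraints but one hold strictly throughout $\hat Q$. On an irregular box, some $g_i$ is $O(h)$, and so is either a second constraint or the distance to a fixed facet of $X$. By hypothesis and compactness, the two gradients concerned are uniformly independent there for small $h$. The irregular boxes therefore have total volume $O(h^2)$, and there are $O(h^{2-n})$ of them.

If $Q$ is irregular, or if $\gamma=h^2$, take $a=\bar a\mathbf 1$. As in (i), $O((h/\sqrt\gamma)^{n-1})$ cuts suffice. This is $O(1)$ when $\gamma=h^2$.

*Step 2 (Comparison of curvatures).* Now let $Q$ be regular with $\gamma<h^2$, and let $g$ be the constraint active at $z$. Put $T=\nabla g(z)^\perp$ and write
$$\nabla f(z)=\lambda\nabla g(z)+r,\quad r\in T,\qquad E=\nabla^2f(z)-\lambda\nabla^2g(z).$$
Here $c\le\lambda\le C$.

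For $v\in T$ with $|v|=h$, there are points $z\pm v+s_\pm\nabla g(z)\in\hat Q$, with $s_\pm=O(h^2)$, at which $g=0$. They are feasible, so $f$ is at most $f^*\le f(z)+\gamma$ there. Expanding $f-\lambda g$ at $z$ gives
$$\pm r^Tv+\tfrac12E[v]\le\gamma+Ch^3.$$
Consequently
$$|r|\le Ch,\qquad E[v]\le C\kappa|v|^2\quad(v\in T).\tag{5}$$

*Step 3 (Transformation).* Apply Lemma 1 to $(\nabla f(z),\nabla^2f(z))$. It gives a bounded vector $a^0$ such that
$$M=\nabla^2f(z)+\operatorname{diag}(\partial_jf(z)\,a^0_j)$$
is positive semidefinite on $T_f=\nabla f(z)^\perp$, with a two-dimensional subspace $V$ in the kernel of the restricted form. Take $a=a^0+C_1\kappa\mathbf 1$.

At $x\in\hat Q$, the matrices of the forms (2) for $f$ and for $\lambda g$ are
$$M+O(h)+C_1\kappa\operatorname{diag}(\partial_jf(x)),\qquad M-E+O(h)+C_1\kappa\operatorname{diag}(\lambda\partial_jg(x)).$$
The $O(h)$ terms do not depend on $C_1$. The hyperplanes $\nabla f(x)^\perp$, $\nabla g(x)^\perp$, $T$ and $T_f$ make angles $O(h)$ with each other.

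By (5), each form is therefore at least $(cC_1-C)\kappa|v|^2$ on its tangent hyperplane. Fix $C_1$ so large that this is positive. Then $f\circ t$ and $g\circ t$ are quasiconvex on $\hat Y$.

*Step 4 (Cuts).* On $\hat Y$ we have $\nabla H=\nabla f(z)+O(h)$ and $\nabla^2H=M+O(\kappa)$. Let $\Pi$ be the orthogonal projection onto the complement of $V$ in $T_f$. Its rank is $n-3$.

If $v$ is a difference of two points of $\Sigma$, its component normal to $T_f$ is $O(h|v|)$. Hence
$$|\nabla^2H(y)[v]|\le C\big(|\Pi v|^2+\kappa|v|^2\big).$$
So (4) holds once $|v|\le ch$ and $|\Pi v|\le c\sqrt\gamma$. Split $\hat Y$ into $O(1)$ pieces of diameter $ch$, and subdivide each according to the value of $\Pi y$. This gives $O((h/\sqrt\gamma)^{n-3})$ parts.

Since $\gamma\ge\epsilon$, the total size is at most
$$Ch^{1-n}\Big(\frac h{\sqrt\epsilon}\Big)^{n-3}+Ch^{2-n}\Big(\frac h{\sqrt\epsilon}\Big)^{n-1}=O(\epsilon^{-(3n-5)/6}).\qquad∎$$

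*Remark 1.* The forms in Step 3 are positive definite on the tangent hyperplanes. Hence $\exp(\eta f\circ t)$ and $\exp(\eta g\circ t)$ are convex on $Y$ for large $\eta$. After a transformation of the range, as in [9], the subproblems are again convex maximization problems.

## 4. A Worst-Case Example

From now on, constants depend only on $n$. The parameter $\Lambda$ is chosen sufficiently large in terms of these constants.

**EXAMPLE 1.** Let $w=(1,2,\dots,n)^T$, $K=\Lambda^{3/2}$, $\rho=\Lambda^{-3}$ and $X=[-\rho,\rho]^n$. Take $m=1$ and
$$F(x)=\sum_jx_j-\tfrac12(w^Tx)^2,\qquad f(x)=\frac{F(x)}{1-K|x|^2},\qquad g(x)=\frac{F(x)}{1+K|x|^2}.$$

All partial derivatives of $F$, $f$ and $g$ are $1+O(\rho)$, and so lie in $[0.9,1.1]$. We have $S=\{F\le0\}$, $\Gamma=\{F=0\}$ and $f^*=0$.

**THEOREM 2.** *Every $\epsilon$-certificate for Example 1 has size at least $c\,\epsilon^{-(3n-5)/6}$. Its size is at least $c\,\epsilon^{-(n-1)/2}$ if $g\circ t$ is convex on each transformed box, or if it has only one box.*

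We prove this by showing that no cut can serve a large part of $\Gamma$. Fix a box $B=[\alpha,\beta]$ of a certificate with $f(\beta)>\epsilon$. Then $g(\beta)>0$, so both $f\circ t$ and $g\circ t$ are quasiconvex.

The *cap* of a cut is the set of $x\in B$ such that $f(x)\le3\epsilon$ and $t^{-1}(x)$ violates the cut. A cap contains the arc between any two of its points, and
$$0<F\le3\epsilon\quad\text{on every cap.}\tag{6}$$

### 4.1. THE WIDTH OF A CAP

Put $\mathcal P(x,\tau)=(\nabla F(x)+\tau x,\ -ww^T+\tau I)$. Let $-p$ be the least value taken on $B$ by any $a_j$, and let it be taken by $a_k$. We say that $B$ has *type I* if $p\le\Lambda$, and *type II* otherwise.

**LEMMA 3.** *For each $x\in B$, the vector $a(x)$ is admissible for $\mathcal P(x,\tau)$ for some $\tau\ge0$ and for some $\tau\le0$, both satisfying*
$$K|F(x)|\le|\tau|\le3K|F(x)|.$$
*Moreover, $a_j\ge\max\{1/5,\ p/2\}$ on $B$ for all $j\ne k$.*

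*Proof.* We have
$$\{f\le\theta\}=\{F+\theta K|x|^2\le\theta\},\qquad\{g\le\theta\}=\{F-\theta K|x|^2\le\theta\}.$$
These sets are convex in the variables $y$. So $a(x)$ is admissible for $\tau=2Kf(x)$ and for $\tau=-2Kg(x)$. This holds in the interior of $B$, and hence on $B$ by continuity.

Now choose $x$ with $a_k(x_k)=-p$ and $x_j$ arbitrary. Let $(N,A)$ be one of these pairs. Then $N=\mathbf 1+O(\rho)$ and $|\tau|\le CK\rho$. Testing (3) with $v=e_j/N_j-e_k/N_k$ gives
$$a_j/N_j+a_k/N_k\ge(j/N_j-k/N_k)^2-CK\rho\ge1/2.$$
Since $a_j\ge a_k=-p$, both bounds follow. ∎

**LEMMA 4.** *Let $x,x'$ lie in one cap, and put $d=(x-x')/2$.*

(i) *If $B$ has type I, then $|d|^2\le C\big(\epsilon+\Lambda d_k^2+(w^Td)^2\big)$.*

(ii) *If $B$ has type II, then $\|d\|_\infty\le\max\{8|d_k|,\sqrt\epsilon\}$.*

*Proof.* Let $\bar x=(x+x')/2$, and let $z$ be the image under $t$ of the midpoint of $t^{-1}(x)$ and $t^{-1}(x')$. For $b\ne0$ put $\ell_b(s)=b^{-1}\ln\cosh(bs)$.

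If $a_j\ge b$, then $t_j^{-1}$ is a concave increasing function of $-e^{-bx_j}/b$. Jensen's inequality then gives
$$z_j-\bar x_j\le-\ell_b(d_j).\tag{7}$$
For $b>0$, the function $\ell_b(s)$ increases with $b$, is at most $bs^2/2$, and is at least $bs^2/4$ when $b|s|\le1$. Also $\ell_{-b}=-\ell_b$.

The point $z$ lies in the cap, and $F(\bar x)\le3\epsilon+\frac12(w^Td)^2$. By (6) and the mean value theorem,
$$0<F(z)\le3\epsilon+\tfrac12(w^Td)^2+\sum_j\theta_j(z_j-\bar x_j),\qquad\theta_j\in[0.9,1.1].\tag{8}$$
For (i), use (7) with $b=1/5$ for $j\ne k$, and with $b=-\Lambda$ for $j=k$.

For (ii), suppose that $|d_j|=\|d\|_\infty>8|d_k|$. Convexity of $\ln\cosh$ gives $\ell_p(d_k)\le\frac18\ell_{p/2}(d_j)$. Use (7) with $b=-p$ for the index $k$ and $b=p/2$ for all others. The sum in (8) is then at most
$$-\tfrac12\ell_{p/2}(d_j)\le-\tfrac12\ell_{\Lambda/2}(d_j)\le-\Lambda d_j^2/16 .$$
Thus $\Lambda d_j^2/16\le3\epsilon+Cd_j^2$, which gives $d_j^2\le\epsilon$. ∎

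### 4.2. THE LENGTH OF A CAP

Call $x\in B$ *$\mu$-flat* if $0\le F(x)\le3\epsilon$ and $a(x)$ fails to be strictly admissible for some pair $(N,A)$ with
$$|N-\nabla F(x)|\le\mu,\qquad\|A+ww^T\|\le\mu .$$

**LEMMA 5.** *Suppose that an arc lies in a cap, and that some coordinate changes by at least $L$ along it. Then the arc contains a $\mu$-flat point with $\mu=24\epsilon/L^2$.*

*Proof.* Let the coordinate be $x_i$, and let $s$ be the average of its values at the two ends. Put $\tilde F=F-\frac\mu2(x_i-s)^2$. By (6), $\tilde F\le0$ at both ends, and $\tilde F>0$ where $x_i=s$.

So $\tilde F$ has an interior maximum along the arc. There $\dot x\perp\nabla\tilde F$, and the second derivative (2) is nonpositive. Take $(N,A)=(\nabla\tilde F,\nabla^2\tilde F)$. ∎

**LEMMA 6.** *In a box of type I, any two $\mu$-flat points satisfy $\|x-x'\|_\infty\le\max\{\mu,12\epsilon\}$.*

*Proof.* Suppose that $s=\|x-x'\|_\infty=|x_i-x_i'|$ exceeds this bound. By symmetry, assume $a_i(x_i')\le a_i(x_i)$. Let $z$ be $x$ with $x_i$ replaced by $x_i'$. Then $a(z)\le a(x)$ and $s/2\le|F(z)|\le2s$.

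By Lemma 3, $a(x)$ is admissible for $(N,A)=\mathcal P(z,\tau)$, for some $\tau\in[-6Ks,-Ks/2]$. Let $(N',A')$ be a pair that witnesses the flatness of $x$. Since $K\rho\le1$,
$$|N-N'|\le Cs,\qquad\|A\|\le C,\qquad A'\succeq A+(K/2-1)sI .$$

For $\zeta\perp\mathbf 1$, put
$$q(\zeta)=A[(\zeta_j/N_j)_j]+\sum_ja_j(x_j)\zeta_j^2/N_j,$$
and define $q'$ in the same way from $(N',A')$. These are the forms (3) after rescaling, so $q\ge0$.

Let $\theta=\min_jN_j/N_j'=1+O(s)$. Then $0\le1/N_j'-\theta/N_j\le Cs$ for all $j$. Since $a_j\ge-\Lambda$, we obtain
$$q'(\zeta)\ge\theta q(\zeta)+(cK-C\Lambda)s|\zeta|^2>0\qquad(\zeta\ne0).$$
This contradicts the choice of $(N',A')$. ∎

This argument fails in type II, where $a_k$ may be arbitrarily negative. There we use three points and a second-order comparison.

**LEMMA 7.** *Let $B$ have type II, and let $L\ge12\epsilon$ and $\mu\le L^2$. There are no three $\mu$-flat points $x^{(1)},x^{(2)},x^{(3)}$ such that*
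$$|x^{(r)}_k-x^{(s)}_k|\ge L,\qquad\|x^{(r)}-x^{(s)}\|_\infty\le40L\qquad(r\ne s).$$

*Proof.* Suppose that such points exist. Then $L\le2\rho$.

*Step 1 (Reciprocal variables).* At each of the three points, $a_k<-\Lambda/(8n)$. Indeed, if $(N,A)$ witnesses flatness and $v\perp N$, then $v_k^2\le2n\sum_{j\ne k}v_j^2$. Since $a_j\ge\Lambda/2$ for $j\ne k$, the bound $a_k\ge-\Lambda/(8n)$ would make (3) strict.

Call $z$ *mixed* if each of its coordinates is taken from one of the three points. Mixed points lie in $B$ and satisfy $|F(z)|\le CL$. Put
$$\xi_j(z)=1/a_j(z_j),\qquad\nu=\max_r|\xi_k(x^{(r)})|\le8n/\Lambda .$$
At mixed points, $-\nu\le\xi_k<0$, and $0<\xi_j\le2/p\le2\nu$ for $j\ne k$.

*Step 2 (A scalar test).* For the pairs $(N,A)$ occurring here, let $D=\operatorname{diag}(N)$, $\Xi=\operatorname{diag}(\xi)$ and $M=A+D\Xi^{-1}$. This is the matrix of the form (3). It is nonsingular with exactly one negative eigenvalue, because
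$$|\Xi|^{1/2}M|\Xi|^{1/2}=D\operatorname{sgn}(\Xi)+O(\nu).$$
Define
$$\Psi(N,A,\xi)=N^TM^{-1}N=N^T\xi-\xi^T(I+A\Xi D^{-1})^{-1}A\xi .$$
The hyperplane $N^\perp$ is the $M$-orthogonal complement of $M^{-1}N$. By the law of inertia, $M$ is positive definite on $N^\perp$ if $\Psi<0$, and has a negative direction there if $\Psi>0$ (compare [4]).

The last expression for $\Psi$ is analytic near $\xi=0$. It equals $N^T\xi-A[\xi]$ plus terms of order at least three in $\xi$. Put
$$\psi(z,\xi)=\Psi(\mathcal P(z,0),\xi),\qquad\omega(z,\xi)=\partial_\tau\Psi(\mathcal P(z,\tau),\xi)\big|_{\tau=0}.$$
For $\|\xi\|_\infty\le2\nu$, the expansion gives the following estimates.

- We have $\partial\psi/\partial\xi_j\in[1/2,2]$. The first and second $z$-derivatives of $\psi$ are $O(\nu)$, and its other second derivatives are $O(1)$.
- The function $\omega-z^T\xi$ has $z$-derivatives $O(\nu^2)$ and $\xi$-derivatives $O(\nu)$.
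- We have $\partial_\tau^2\Psi(\mathcal P(z,\tau),\xi)=O(\nu^3)$ for $|\tau|\le1$.

Write $\psi(z)$ and $\omega(z)$ for the values at $(z,\xi(z))$. The derivatives of $\Psi$ in $N$ and $A$ are $O(\nu)$, so flatness gives
$$\psi(x^{(r)})\ge-C\nu\mu\ge-C\nu L^2.\tag{9}$$
At a mixed point $z$, apply Lemma 3 with $\tau$ of the same sign as $\omega(z)$. Since $K\nu^2\le C\Lambda^{-1/2}$ and $KL\le1$,
$$\psi(z)+K|F(z)|\,|\omega(z)|\le CK^2L^2\nu^3\le C\Lambda^{-1/2}K\nu L^2\le C\nu L.\tag{10}$$

*Step 3 (The vector $\xi$ varies slowly).* Let $z$ be $x^{(r)}$ with its $j$th coordinate taken from $x^{(s)}$. By (9) and (10), $\psi(z)-\psi(x^{(r)})\le C\nu L$. The derivative estimates then give $\xi_j(x^{(s)})-\xi_j(x^{(r)})\le C\nu L$. Exchanging $r$ and $s$, we obtain
$$|\xi(x^{(r)})-\xi(x^{(s)})|\le C\nu L.\tag{11}$$
In particular, $|\xi_k(x^{(r)})|\ge\nu/2$ for each $r$.

*Step 4 (Exchange).* Let $z^{rs}$ be $x^{(r)}$ with its $k$th coordinate taken from $x^{(s)}$. For $s=2,3$, the points $x^{(1)},z^{1s},x^{(s)},z^{s1}$, together with their values of $\xi$, form a parallelogram in $(z,\xi)$-space. Its sides are $O(L)$ in $z$ and, by (11), $O(\nu L)$ in $\xi$. The second-derivative estimates and (9) give
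$$\psi(z^{1s})+\psi(z^{s1})\ge\psi(x^{(1)})+\psi(x^{(s)})-C\nu L^2\ge-C\nu L^2 .$$
Also $|F(z^{1s})|\ge0.9L-3\epsilon\ge L/2$. Adding (10) at $z^{1s}$ and at $z^{s1}$, we find
$$|\omega(z^{1s})|\le C(K^{-1}+\Lambda^{-1/2})\nu L,\qquad s=2,3.\tag{12}$$

On the other hand, $z^{12}$ and $z^{13}$ differ only in the $k$th coordinate. By (11) and the estimates for $\omega$,
$$\omega(z^{12})-\omega(z^{13})=(x_k^{(2)}-x_k^{(3)})\,\xi_k(x^{(2)})+O\big((\rho+\nu)\nu L\big).$$
The right side has absolute value at least $\nu L/4$. This contradicts (12) for large $\Lambda$. ∎

### 4.3. PROOF OF THEOREM 2

Let $x\in\Gamma$ lie in a box $[\alpha,\beta]$ of the certificate. If $\|\beta-x\|_\infty>2\epsilon$, then $x+2\epsilon e_i$ lies in the box for some $i$, and $\epsilon<f(x+2\epsilon e_i)\le3\epsilon$. By Definition 1, that point belongs to a cap. So every point of $\Gamma$ is within $2\epsilon$, in the maximum norm, of a cap or of the upper corner of a box.

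The surface $\Gamma$ is a smooth hypersurface. Covering any fixed open piece of it by sets of diameter $O(\sqrt\epsilon)$ takes at least $c\epsilon^{-(n-1)/2}$ sets. For the first assertion, it therefore suffices to cover each cap by $O(\epsilon^{-1/3})$ such sets.

*Type I.* Put $L=3\epsilon^{1/3}$. Suppose that some coordinate changes by $3L$ along an arc in a cap. Divide this change into thirds. By Lemma 5, the first and last subarcs contain $\mu$-flat points, with $\mu=24\epsilon/L^2<L$. These points are at least $L$ apart, contrary to Lemma 6.

So the cap has diameter $O(\epsilon^{1/3})$. Sort its points by the values of $x_k$ and $w^Tx$, each to within $\sqrt\epsilon$. This gives $O(\epsilon^{-1/3})$ classes. By Lemma 4(i), each has diameter $O(\sqrt\epsilon)$.

*Type II.* Put $L=3\epsilon^{1/4}$. Suppose that $x_k$ changes by $5L$ along an arc in a cap. Divide this change into fifths. The first, third and fifth subarcs contain $\mu$-flat points, with $\mu=24\epsilon/L^2\le L^2$. Their $k$th coordinates differ by between $L$ and $5L$. By Lemma 4(ii), the points are within $40L$ of each other in the maximum norm. This contradicts Lemma 7.

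So $x_k$ varies by $O(\epsilon^{1/4})$ on the cap. By Lemma 4(ii), the cap is covered by $O(\epsilon^{-1/4})$ sets of diameter $O(\sqrt\epsilon)$.

The size of the certificate is thus at least $c\epsilon^{-(n-1)/2+1/3}$, which is the first assertion.

*Convex transformed functions.* Suppose that $g\circ t$ is convex. Since $\nabla^2g=-ww^T+O(K\rho)$, formula (2) gives
$$\operatorname{diag}\big((\partial_jg)\,a_j\big)\succeq ww^T-CK\rho I .$$
In particular, all $a_j$ are positive. Let $(N,A)$ be within $\rho$ of $\mathcal P(x,0)$, and let $0\ne v\perp N$. Write $v=v^+-v^-$ for its positive and negative parts, which have comparable norms.

Apply the matrix inequality to $v^++v^-$, and use $N_j\ge(1-C\rho)\partial_jg$. The form (3) at $v$ is then at least
$$\big(w^T(v^++v^-)\big)^2-(w^Tv)^2-CK\rho|v|^2=4(w^Tv^+)(w^Tv^-)-CK\rho|v|^2>0 .$$
So there are no $\rho$-flat points. By Lemma 5, every cap has diameter $O(\sqrt\epsilon)$, and the size is at least $c\epsilon^{-(n-1)/2}$.

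*A single box.* Choose three consecutive indices $i-1,i,i+1$ that include $k$, and put $v=e_{i-1}-2e_i+e_{i+1}$. Since $\mathbf 1^Tv=w^Tv=0$, the points $0$ and $\pm\rho v/4$ lie on $\Gamma$. Consider the three cubes of half-side $\rho/16$ centered at them, and put $L=\rho/8$.

By Lemma 6 or Lemma 7, one of these cubes contains no $L^2$-flat point. Apply Lemma 5 to arcs starting in the concentric cube of half the size. It shows that every cap meeting this smaller cube has diameter $O(\sqrt\epsilon)$. Covering a fixed piece of $\Gamma$ near its center again requires size at least $c\epsilon^{-(n-1)/2}$. ∎

*Remark 2.* The outer approximation method generates each cut in order to remove a vertex. So Theorem 2 also bounds from below the number of boxes and vertices that it generates.

## 5. Conclusions

For fixed $n\ge3$, under the hypotheses of Theorem 1(ii), the worst-case size of a certificate by partition and convexification has order $\epsilon^{-(3n-5)/6}$. The example is analytic, so further smoothness does not lower the exponent. With convex transformed functions, as in [14], the worst-case order is $\epsilon^{-(n-1)/2}$, and a single box already attains it. Partitioning and the passage to quasiconvexity are thus both needed for a gain in the exponent, and together they gain exactly $1/3$.

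Theorem 1 bounds the size of a certificate. Its construction uses $f^*$ and the maxima on the subboxes, and we have not analyzed the time needed to find them. Theorem 2 uses the quasiconvexity of the given objective and constraint on each whole box. It does not apply to methods that replace these functions by estimators, add variables, or use nonseparable transformations.
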